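# Convex Minimum Volume Sets from Markovian Data: Optimal Rates and a Third Moment Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study minimum volume set estimation over convex sets from a regenerative Markov chain on the unit square, with bounded stationary density and cycles of finite mean length. For every law of the cycle length, we find the minimax learning rate at fixed confidence, up to constants. It is of order $n^{-1/2}$ if and only if the cycle length has a finite third moment, whereas two moments suffice for Vapnik–Chervonenkis classes. The same condition is necessary and sufficient for the uniform central limit theorem to hold for all such chains with the given cycle law. The main tool is a new Gaussian maximal inequality for planar convex sets. In dimension $d\ge3$, we find the minimax rate for cycle tails of order $t^{-p}$. It is slower than the i.i.d. rate for every $p>1$.

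## Preliminaries

Generalization bounds for minimum volume sets (MV-sets) were proved for i.i.d. data in [17]. Bertail, Ciołek and Clémençon [2] extended them to regenerative Markov chains, see also [6]. They assume that the candidate sets have polynomial covering numbers, uniformly over all probability measures, and that the cycle length $\tau_A$ has a moment of order $p\ge2$. Their rate is $n^{-(p-2)/(4p)}$, and they conclude that learning depends on both complexity and the tail of $\tau_A$. For such classes, however, $p=2$ already gives the rate $n^{-1/2}$, by Levental's theorem [11]. Non-asymptotic bounds can be found in [3], and a minimax lower bound for a single mean in [1].

We ask what remains true without the uniform covering condition. Planar convex sets are the natural test case. They are a classical family of candidate MV-sets [10, 14, 15], and they have infinite Vapnik–Chervonenkis dimension. Yet they form a Donsker class for i.i.d. data with a bounded density on the square [4, 20]. We obtain the minimax rate for each cycle law of finite mean. For bounded stationary densities and $\mathbb P_A(\tau_A>t)\asymp t^{-p}$, it reads as follows.

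| Tail exponent | Minimax rate in the plane |
|---|---|
| $1<p<3$ | $n^{-2(p-1)/(3p-1)}$ |
| $p=3$ | $n^{-1/2}(\log n)^{1/4}$ |
| $p>3$ | $n^{-1/2}$ |

The closest earlier result is the bracketing theorem of Doukhan, Massart and Rio [8], which covers $p>3$. For cycle tails $t^{-3}(\log t)^{-a}$, its entropy integral requires $a>4$, whereas we show that the exact condition is $a>1$. Bracketing bounds in slower regimes are developed in [7], and a related interplay between entropy and moments appears for multiplier processes in [9]. Away from the critical exponent, our polynomial upper bounds need only such standard arguments. Our contributions are the lower bounds, valid for all estimators, and the inequality that matches them in the plane for every cycle law.

## Background on regenerative chains

Let $X$ be a Harris recurrent Markov chain on $E=[0,1]^d$, $d\ge2$, and let $\lambda$ be Lebesgue measure. We refer to [13] for the general theory.

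**Definition 1.** *The chain is regenerative if it has an accessible atom, that is, a set $A$ that is reached from every state and on which the transition probability does not depend on the current state.*

We write $\tau_A=\inf\{t\ge1:X_t\in A\}$, and $\mathbb P_A$ for the law of the chain started in $A$. Under $\mathbb P_A$, the visits to $A$ cut $X_1,X_2,\dots$ into i.i.d. blocks $\mathcal B_1,\mathcal B_2,\dots$. Their lengths $\tau_1,\tau_2,\dots$ have a common law $F$, the *cycle law*. When its mean $m$ is finite, the stationary distribution is

$$\mu(B)=\frac1m\,\mathbb E_A\Big[\sum_{t=1}^{\tau_A}\mathbb I\{X_t\in B\}\Big].\tag{1}$$

We denote by $L$ a size-biased cycle length, so that $\mathbb P(L=l)=lF(l)/m$.

Let $N$ be the least $j$ such that $\tau_1+\dots+\tau_j\ge n$. For any real $t\ge n$ with $\mathbb P(L>t)\le1/2$,

$$\mathbb E_A[N]\le 4t/m\qquad\text{and}\qquad m\le2t.\tag{2}$$

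Indeed, $\mathbb E_A[\tau_A\wedge t]\ge m\,\mathbb P(L\le t)\ge m/2$, and Wald's identity applies to $\sum_{j\le N}(\tau_j\wedge t)\le2t$.

## Convex Minimum Volume Set Estimation

An MV-set of level $\alpha\in(0,1)$ minimizes $\lambda(\Omega)$ among Borel sets with $\mu(\Omega)\ge\alpha$. We do not require it to be unique. Let $\mathcal C$ be the class of closed convex subsets of $E$, including the empty set, and put

$$\lambda^*_\alpha=\inf\{\lambda(K):K\in\mathcal C,\ \mu(K)\ge\alpha\}.$$

**Empirical MV-sets.** Let $\widehat\mu_n=n^{-1}\sum_{t=1}^n\delta_{X_t}$. Given a tolerance $\psi_n$, the MV-ERM rule of [2, 17] solves

$$\min_{K\in\mathcal C}\lambda(K)\quad\text{subject to}\quad\widehat\mu_n(K)\ge\alpha-\psi_n.\tag{3}$$

We write $\Delta_n=\widehat\mu_n-\mu$ and $\|\Delta_n\|=\sup_{K\in\mathcal C}|\Delta_n(K)|$. This supremum is measurable, since each $K$ is a decreasing limit of rational polytopes.

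Replacing the sample by $X_{\tau_A+1},\dots,X_{\tau_A+n}$ changes each $\Delta_n(K)$ by at most $(\tau_A\wedge n)/n$. An arbitrary initial law therefore costs only this additive term, and we work under $\mathbb P_A$.

**Tools.** The letters $C,c$ denote positive constants, which depend only on $d$ unless stated otherwise. We use Dudley's entropy bound, the Sudakov–Fernique comparison and Gaussian concentration [20], together with the next two facts. Put $\gamma=(d-1)/2$.

*(B) Bronshtein's bound [5].* For $0<\varepsilon\le1$, there is a family $\mathcal K_\varepsilon\subset\mathcal C$ with $\log|\mathcal K_\varepsilon|\le C\varepsilon^{-\gamma}$ such that every $K\in\mathcal C$ satisfies $K^-\subset K\subset K^+$ for some $K^\pm\in\mathcal K_\varepsilon$ with $\lambda(K^+\setminus K^-)\le\varepsilon$. One takes the inner and outer parallel bodies of a Hausdorff net.

*(T) Talagrand's comparison.* Let $S$ be a sum of independent centered random vectors indexed by a finite set $\mathcal D$. Suppose that their coordinates are bounded by $b$ and that one fixed coordinate vanishes. If $G$ is a centered Gaussian vector whose increments have variances at least those of $S$, then

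$$\mathbb E\max_{\mathcal D}|S|\le C\big(\mathbb E\max_{\mathcal D}G+b\log|\mathcal D|\big).$$

This combines Bernstein's inequality, chaining with two distances and the majorizing measure theorem [19, Theorems 1.2.7 and 2.1.1].

## Main Results

We make two assumptions throughout.

**Assumption 1.** *The stationary distribution has a Lebesgue density bounded by $M$.*

**Assumption 2.** *The chain is regenerative and its cycle law $F$ has a finite mean $m$.*

We denote by $\mathcal M(F,M)$ the set of these chains. The planar rate is the unique solution $\rho_n\in(0,1]$ of

$$\rho_n=\mathbb E\Big[\min\Big(1,\frac{L^2}{n^2\rho_n^3}\Big)\Big].\tag{4}$$

It is defined for real $n>0$, is continuous and nonincreasing, and tends to zero. With $k_n=n\rho_n^{3/2}$, which tends to infinity, (4) becomes $n^2\rho_n^4=\mathbb E[L^2\wedge k_n^2]$. Hence

$$\sqrt n\,\rho_n\longrightarrow\big(\mathbb E_A[\tau_A^3]/\mathbb E_A[\tau_A]\big)^{1/4}\in[1,\infty].\tag{5}$$

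If $\mathbb P_A(\tau_A>t)\asymp t^{-p}$, then $\mathbb E[L^2\wedge k^2]$ is of order $k^{3-p}$, $\log k$ or $1$, according as $p<3$, $p=3$ or $p>3$. This gives the rates in the table.

We begin with the maximal inequality. For an integrable $w\ge0$, let $W_w$ be Gaussian white noise with intensity $w$. Thus $W_w(\varphi)$ is linear in $\varphi$ and has variance $\int\varphi^2w\,d\lambda$. Sets are identified with their indicators.

**Lemma 1.** *Let $d=2$. For every nonnegative $w\in L^2(E,\lambda)$ and every finite $\mathcal K\subset\mathcal C$,*

$$\mathbb E\max_{K\in\mathcal K}W_w(K)\le C\,\|w\|_2^{1/2}.$$

**Remark 1.** *The Cauchy–Schwarz inequality and (B) bound the entropy at radius $\varepsilon$ by a multiple of $\varepsilon^{-2}$, for which Dudley's integral diverges. We use a stopping time argument instead, in the spirit of the corona decompositions of harmonic analysis. Convex curves that stay near most of the measure $w^2\lambda$ must stay near each other, while a curve that moves away from it faces a smaller problem of the same kind.*

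*Proof of Lemma 1.* By truncation we may assume that $w$ is bounded. For a continuous convex function $f$ and an interval $J$, let $b_f(J)$ be the increase of $f'$ over the interior of $J$. For any Borel function $f$, put

$$W(f,J)=W_w(\{(x,y):x\in J,\ y\le f(x)\}).$$

**Cells and rescaling.** A *cell* is a triple $T=(J,b,\ell)$, where $J$ is an interval, $b>0$ and $\ell$ is an affine function. Set

$$a_T=b|J|^2,\qquad B_T=\{(x,y):x\in J,\ |y-\ell(x)|\le b|J|\}.$$

Let $\mathcal H_T$ consist of the continuous convex functions on the closure of $J$ whose graph over $J$ lies in $B_T$ and which satisfy $b_f(J)\le b$. The standard cell is $T_0=([0,1),1,0)$.

Say that $\mathcal P(\xi,\zeta)$ holds if, for all bounded $w\ge0$ supported in $B_{T_0}$ and all finite $\mathcal H\subset\mathcal H_{T_0}$,

$$\mathbb E\max_{f\in\mathcal H}W(f,[0,1))\le\xi\|w\|_2^{1/2}+\zeta\|w\|_\infty^{1/2}.$$

By (B) and Dudley's bound, $\mathcal P(0,C)$ holds.

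An affine map of Jacobian $1/a_T$ sends any cell $T$ to $T_0$. The noise below $B_T$ is centered and common to all $f\in\mathcal H_T$. Thus $\mathcal P(\xi,\zeta)$ implies, for finite subfamilies of $\mathcal H_T$,

$$\mathbb E\max_fW(f,J)\le\xi\big(a_T\,\kappa(B_T)\big)^{1/4}+\zeta\big(a_T\|w\|_\infty\big)^{1/2},\qquad\kappa(B)=\int_Bw^2d\lambda.\tag{6}$$

We shall prove that, for an absolute constant $C_1$,

$$\mathcal P(\xi,\zeta)\ \Longrightarrow\ \mathcal P\big(\tfrac{63}{64}\xi+C_1,\ \tfrac35\zeta\big).\tag{7}$$

Iteration then gives $\mathcal P(64C_1,0)$. To prove (7), fix $w$ and $\mathcal H$. By homogeneity, assume $\|w\|_2=1$.

**The stopping rule.** Put $\eta=1/32$ and

$$u(J)=\kappa(J\times\mathbb R)+\eta|J|,\qquad U_f(J)=\{(x,y):x\in J,\ |y-f(x)|\le34|J|^2\}.$$

Call $J$ *good* for $f$ if

$$b_f(J)\le4|J|\qquad\text{and}\qquad\kappa(U_f(J))>u(J)/2.$$

Given $f\in\mathcal H$, split $[0,1)$ into four equal half-open intervals. Whenever a split produces four good intervals, call the interval just split *live* and split each of the four in turn. Otherwise, keep the four as *final* intervals.

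Since $\kappa(U_f(J))\le68\|w\|_\infty^2|J|^3$, short intervals are not good, and the procedure stops. The final intervals partition $[0,1)$, and those that are not good have total length at least $1/4$. Every interval $I$ that is split satisfies $b_f(I)\le4|I|$, and all its strict ancestors are live.

To a final interval $J$ we attach a cell $T=(J,b,\ell)$. Here $b$ is the least multiple of $\eta|J|$ exceeding $b_f(J)$, so that $\eta|J|\le b\le17|J|$. The end values of $\ell$ are those of $f$, rounded to the nearest multiple of $\eta|J|^2$. Since $f$ is within $b_f(J)|J|/4$ of its chord, we have $f\in\mathcal H_T$ and $B_T\subset U_f(J)$. Let $\mathcal T(f)$ be the set of these cells.

**Contraction.** For $T\in\mathcal T(f)$, the inequality of arithmetic and geometric means gives

$$\big(a_T\kappa(B_T)\big)^{1/4}\le\big(u(J)\,b\,|J|^2\big)^{1/4}\le\tfrac14\big(u(J)+b+2|J|\big).$$

If $J$ is not good, this bound on $(a_T\kappa(B_T))^{1/4}$ improves by at least $|J|/8$:

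- If $\kappa(U_f(J))\le u(J)/2$, apply the same inequality to the four numbers $u(J),\,b,\,|J|/\sqrt2,\,|J|/\sqrt2$.
- If $b_f(J)>4|J|$, apply it to $u(J),\,b/4,\,2|J|,\,2|J|$.

Over $\mathcal T(f)$ we have $\sum u(J)=1+\eta$, $\sum b\le1+\eta$ and $\sum|J|^2\le1/4$. Therefore

$$\sum_{T\in\mathcal T(f)}\big(a_T\kappa(B_T)\big)^{1/4}\le1+\frac\eta2-\frac1{32}=\frac{63}{64},\qquad\sum_{T\in\mathcal T(f)}a_T^{1/2}\le\frac{\sqrt{1+\eta}}2\le\frac35.\tag{8}$$

**A common reference curve.** Suppose that $I$ is live for both $f_1$ and $f_2$. Over each quarter $J$ of $I$, the sets $U_{f_1}(J)$ and $U_{f_2}(J)$ each carry more than half of $\kappa(J\times\mathbb R)$, so they intersect. The first and last quarters thus contain two points, at distance at least $|I|/2$, where $|f_1-f_2|\le\frac{17}4|I|^2$.

The mean slope of $f_1-f_2$ between these points is at most $17|I|$ in absolute value, and its derivative oscillates by at most $8|I|$ on $I$. Consequently,

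$$|f_1-f_2|\le30|I|^2\quad\text{on }I.\tag{9}$$

For each interval $I$ that is live for some member of $\mathcal H$, choose one such member $f_I$. Define $g(x)=f_I(x)$, where $I$ is the smallest of these intervals containing $x$, and $g(x)=0$ if there is none. Ancestors of live intervals are live, so (9) gives $|f-g|\le30|I|^2$ on every $I$ that is live for $f$.

A final interval $J$ of $f$ either has a live grandparent or has length $1/4$. In both cases,

$$|f-g|\le H|J|^2\quad\text{on }J,\qquad H=7680.\tag{10}$$

In particular, as $f$ ranges over $\mathcal H$, at most $C$ different cells are attached to a given $J$.

**The cost of choosing the cells.** For each cell $T=(J,b,\ell)$ that is used, let

$$Z_T=\max\{W(f,J)-W(g,J):f\in\mathcal H,\ T\in\mathcal T(f)\}.$$

Its mean is bounded by (6). Put $G_x(t)=\int_{|y-g(x)|\le t}w(x,y)\,dy$. By (10), each variable in this maximum has variance at most

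$$\sigma_J^2=\int_JG_x(H|J|^2)\,dx.$$

Gaussian concentration gives $\mathbb E(Z_T-\mathbb EZ_T)^4\le16\sigma_J^4$.

Now $W(f,[0,1))-W(g,[0,1))\le\sum_{T\in\mathcal T(f)}Z_T$. Apply the inequality $z\le|J|+z^4/|J|^3$ to $z=Z_T-\mathbb EZ_T$, and use (6) and (8). We obtain

$$\mathbb E\max_{f\in\mathcal H}W(f,[0,1))\le\frac{63}{64}\xi+\frac35\zeta\|w\|_\infty^{1/2}+1+C\sum_J\frac{\sigma_J^4}{|J|^3},$$

where the sum runs over all 4-adic intervals. By the Cauchy–Schwarz inequality, the monotonicity of $G_x$ and Hardy's inequality,

$$\sum_J\frac{\sigma_J^4}{|J|^3}\le\int_0^1\sum_{j\ge0}16^jG_x(H16^{-j})^2dx\le2H\int_0^1\!\!\int_0^\infty\frac{G_x(t)^2}{t^2}\,dt\,dx\le16H\|w\|_2^2.$$

This proves (7).

**From graphs to convex sets.** In a nonempty $K\in\mathcal C$, choose four points maximizing the functions $\pm x\pm y$. Up to a null set, $K$ is the disjoint union of their convex hull and four pieces, each lying between a chord and an arc of $\partial K$. Quadrilaterals form a Vapnik–Chervonenkis class, so by Dudley's bound they contribute at most $C\|w\|_1^{1/2}\le C\|w\|_2^{1/2}$.

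The lower arc is the graph of a 1-Lipschitz convex function $f$, which we extend to $[0,1]$ with slopes $-1$ and $1$. If $\ell$ is its chord, the noise of the lower piece is $W(f\vee\ell,[0,1))-W(f,[0,1))$. Both functions belong to $\mathcal H_T$ for $T=([0,1),2,0)$. Hence (6) with $(\xi,\zeta)=(64C_1,0)$, and the symmetry of $W_w$, bound this contribution by $C\|w\|_2^{1/2}$. The other three pieces follow by rotation. □

The next lemma transfers Gaussian bounds to the chain, in any dimension. For $0<k\le\infty$, let $w_k$ be the Lebesgue density of the measure

$$Q_k(B)=\frac1m\mathbb E_A\Big[\tau_A\mathbb I\{\tau_A\le k\}\sum_{t=1}^{\tau_A}\mathbb I\{X_t\in B\}\Big]+\mathbb E[L;L\le k]\,\mu(B).$$

Weighting the occupation measure by the cycle length is a device from [3, 11]. Let $q>1$ have conjugate exponent $q'$. By Hölder's inequality and (1), $Q_k(\varphi)\le2\,\mathbb E[L^q;L\le k]^{1/q}\mu(\varphi^{q'})^{1/q'}$ for $\varphi\ge0$. Duality then gives

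$$\|w_k\|_q\le2M\,\mathbb E[L^q;L\le k]^{1/q}.\tag{11}$$

**Lemma 2.** *Suppose that Assumptions 1–2 hold. Let $0<k\le n$ satisfy $\mathbb P(L>k)\le1/2$, and let $\varepsilon,r\in(0,1]$. Let $\mathcal D$ be the set of functions $\mathbb I_K-\mathbb I_{K'}$ with $K,K'\in\mathcal K_\varepsilon$ and $\lambda(K\triangle K')\le r+2\varepsilon$. Then*

$$\mathbb E_A\sup_{\substack{K,K'\in\mathcal C\\ \lambda(K\triangle K')\le r}}|\Delta_n(K)-\Delta_n(K')|\le C\Big(\frac{\mathbb E\max_{\mathcal D}W_{w_k}}{\sqrt n}+\mathbb P(L>k)+\frac k{n\varepsilon^\gamma}+M\varepsilon\Big).$$

*Proof.* We have $\Delta_n(K)-\Delta_n(K')\le\Delta_n(K^+)-\Delta_n(K'^-)+2M\varepsilon$. It therefore suffices to bound $\max_{\varphi\in\mathcal D}|\Delta_n(\varphi)|$.

**Removing long blocks.** Put $\bar\varphi=\varphi-\mu(\varphi)$ and

$$Z_j(\varphi)=\mathbb I\{\tau_j\le k\}\sum_{x\in\mathcal B_j}\bar\varphi(x),\qquad S_i=\sum_{j\le i}(Z_j-\mathbb E_AZ_j).$$

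By (1), $|\mathbb E_AZ_j(\varphi)|\le2m\,\mathbb P(L>k)$. Therefore

$$|n\Delta_n(\varphi)-S_N(\varphi)|\le2k+2\sum_{j\le N}\tau_j\mathbb I\{\tau_j>k\}+2Nm\,\mathbb P(L>k).$$

By Wald's identity and (2), the right side has mean at most $2k+16n\,\mathbb P(L>k)$.

**The random number of blocks.** Let $n_0=\lceil n/m\rceil$. The sequence $\max_{\mathcal D}|S_i|$ is a submartingale, and $N\le n_0\lceil N/n_0\rceil$ are bounded stopping times. Optional sampling, followed by the triangle inequality and Wald's identity for groups of $n_0$ blocks, gives

$$\mathbb E_A\max_{\mathcal D}|S_N|\le\mathbb E_A\lceil N/n_0\rceil\;\mathbb E_A\max_{\mathcal D}|S_{n_0}|\le5\,\mathbb E_A\max_{\mathcal D}|S_{n_0}|.$$

**Gaussian comparison.** For any bounded $\varphi$, the Cauchy–Schwarz inequality within a block yields $\mathbb E_AZ_1(\varphi)^2\le2mQ_k(\varphi^2)$. Moreover, $n_0m\le3n$ by (2). We conclude by applying (T) with $G=\sqrt{6n}\,W_{w_k}$ and $b=4k$. □

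These two lemmas give the generalization bound in the plane.

**Theorem 1.** *Let $d=2$. There is an absolute constant $C$ such that every chain in $\mathcal M(F,M)$ satisfies, for all $n\ge1$,*

$$\mathbb E_A\|\Delta_n\|\le CM\rho_n.$$

*Consequently, for $\delta\in(0,1)$ and $\psi_n=CM\rho_n/\delta$, with $\mathbb P_A$-probability at least $1-\delta$, every solution $\widehat\Omega_n$ of (3) satisfies*

$$\lambda(\widehat\Omega_n)\le\lambda_\alpha^*\qquad\text{and}\qquad\mu(\widehat\Omega_n)\ge\alpha-2\psi_n.$$

*Proof.* We may assume $\rho_n\le1/2$, since $\|\Delta_n\|\le1$. Apply Lemma 2 with $k=n\rho_n^{3/2}$, $\varepsilon=\rho_n$ and $r=1$, taking $K'=\emptyset$. By (4),

$$\mathbb P(L>k)\le\rho_n,\qquad\mathbb E[L^2;L\le k]\le n^2\rho_n^4,\qquad k/(n\sqrt\varepsilon)=\rho_n.$$

Lemma 1 and (11) bound $\mathbb E\max_{\mathcal D}W_{w_k}$ by $C\sqrt{Mn}\,\rho_n$. This proves the first claim.

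By Markov's inequality, $\|\Delta_n\|\le\psi_n$ with probability at least $1-\delta$. On this event, as in [17], every convex set of mass at least $\alpha$ is feasible in (3), and every feasible set has mass at least $\alpha-2\psi_n$. □

**Remark 2.** *The proof uses only the i.i.d. structure of the blocks. It therefore covers Harris chains with a one-step minorization, with $F$ the cycle law of the Nummelin split chain.*

We turn to lower bounds. Perturbing a convex body by disjoint caps is a classical idea [12, 16]. Here each cap is visited only by cycles whose length is matched to its size.

**Caps.** Put $\beta=\min(\alpha,1-\alpha)$. Write points of $E$ as $(x,y)$ with $x\in[0,1]^{d-1}$, and let $P(x)=\beta|x|^2/(d-1)$. The *cap* over an open ball of center $z$ and radius $a$ in $[0,1]^{d-1}$ is

$$\Big\{(x,y):P(x)\le y<P(x)+\frac\beta{d-1}\big(a^2-|x-z|^2\big)\Big\}.$$

It is cut from the epigraph of $P$ by an open half-space, lies in $\{y\le\beta\}$, and has volume $c_d\beta a^{d+1}$. In the plane, the cap over an interval of length $\sigma/4$ has area $\beta\sigma^3/384$.

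Consider finitely or countably many pairs of caps $C_i^+,C_i^-$, all over disjoint balls, with $\lambda(C_i^\pm)=v_i$. Attach to each pair a set $R_i$ of positive integers with $q_i=\mathbb P(L\in R_i)>0$. Call this system *admissible* if

$$\sum_{i:\,l\in R_i}2v_i/q_i\le1\qquad\text{for every }l.$$

**The associated chains.** Let $C^0$ be the complement of the caps in $E$. Define

$$\pi(C_i^\pm,l)=F(l)\,\mathbb I\{l\in R_i\}\,v_i/q_i,$$

and let $\pi(C^0,l)$ be the remaining part of $F(l)$. For each region $B\in\{C^0,C_i^\pm\}$ we have $\sum_ll\,\pi(B,l)/m=\lambda(B)$. We may thus partition $B$ into Borel sets $D(B,l,j)$ of volume $\pi(B,l)/m$, indexed by the $l$ with $\pi(B,l)>0$ and by $1\le j\le l$.

Given $\epsilon_i\in[0,1/2]$ and signs $\omega_i$, obtain $\pi_\omega$ by multiplying $\pi(C_i^\pm,l)$ by $1\pm\omega_i\epsilon_i$. The chain moves as follows:

- From $D(B,l,j)$ with $j<l$, it jumps to a uniform point of $D(B,l,j+1)$.
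- From $A=\bigcup_{B,l}D(B,l,l)$, it draws $(B,l)$ from $\pi_\omega$ and jumps to a uniform point of $D(B,l,1)$.

The set $A$ is an accessible atom, and the cycle law is $F$ for every $\omega$. By (1), the stationary law $\mu_\omega$ has density

$$1+\sum_i\omega_i\epsilon_i\big(\mathbb I_{C_i^+}-\mathbb I_{C_i^-}\big).$$

All these chains belong to $\mathcal M(F,2)$.

An *estimator* is any jointly measurable rule that maps $X_1,\dots,X_n$ to a Borel set $\widehat\Omega$, convex or not. We measure its error by the sum of its mass deficit and its excess volume,

$$\mathcal E(\widehat\Omega)=\big(\alpha-\mu(\widehat\Omega)\big)+\big(\lambda(\widehat\Omega)-\lambda_\alpha^*\big).$$

**Lemma 3.** *Consider a finite admissible system and a real $t\ge n$ such that*

$$\mathbb P(L>t)\le1/2\qquad\text{and}\qquad t\,v_i\epsilon_i^2\le10^{-5}\min R_i\quad\text{for all }i.$$

*Put $\Gamma=\sum_i\epsilon_iv_i$, assumed positive. Then each $\mu_\omega$ has a convex MV-set, and for every estimator there is an $\omega$ under which $\mathbb P_A\{\mathcal E(\widehat\Omega)\ge\Gamma/4\}\ge2/5$.*

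*Proof.* For $y_0\in[\beta,1]$, let $K_\omega$ be the set $\{P(x)\le y\le y_0\}$ with the caps $C_i^{-\omega_i}$ removed. It is closed and convex. Its $\mu_\omega$-mass does not depend on $\omega$, is at most $\beta$ for $y_0=\beta$, and is at least $1-\beta$ for $y_0=1$. Choose $y_0$ so that this mass equals $\alpha$.

For a Borel set $\Omega$, put $a_i(\Omega)=\big(\lambda(\Omega\cap C_i^+)-\lambda(\Omega\cap C_i^-)\big)/v_i\in[-1,1]$. Then

$$\alpha-\mu_\omega(\Omega)+\lambda(\Omega)-\lambda(K_\omega)=\sum_i\epsilon_iv_i\big(1-\omega_ia_i(\Omega)\big)\in[0,2\Gamma].\tag{12}$$

Thus $K_\omega$ is an MV-set, and (12) equals $\mathcal E(\Omega)$.

We now use Assouad's argument. Let $\omega,\omega'$ differ only at $i$. Their kernels differ only on $A$, which is visited $N$ times before time $n$. Since $\sum_l\pi(C_i^+,l)\le mv_i/\min R_i$, the bound (2) shows that the Kullback–Leibler divergence between the two laws of the sample is

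$$\mathbb E_A[N]\cdot2\epsilon_i\log\frac{1+\epsilon_i}{1-\epsilon_i}\sum_l\pi(C_i^+,l)\le\frac{32\,t\,v_i\epsilon_i^2}{\min R_i}.$$

By Pinsker's inequality, their total variation distance is at most $1/50$.

For uniformly random $\omega$, it follows that $\mathbb E[\omega_ia_i(\widehat\Omega)]\le1/50$, and so $\mathbb E\,\mathcal E(\widehat\Omega)\ge0.98\,\Gamma$. As $\mathcal E\le2\Gamma$, the event $\{\mathcal E(\widehat\Omega)\ge\Gamma/4\}$ has probability at least $0.73/1.75>2/5$. Some $\omega$ achieves this probability. □

In the plane, cycles of all lengths have to share one boundary curve. The following lemma divides it among them.

**Lemma 4.** *Let $s:\{1,2,\dots\}\to(0,\infty]$ satisfy $\mathbb E[s(L)^{-2}]=1$. There are finitely many numbers $\sigma_i>0$ and sets $R_i$, with $q_i=\mathbb P(L\in R_i)>0$, such that*

$$1\le\sum_i\sigma_i\le2,\qquad s<4\sigma_i\ \text{ on }R_i,\qquad\sum_{i:\,l\in R_i}\sigma_i^3/q_i\le1\ \text{ for every }l.$$

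*Proof.* Let $\sigma(l)$ be the power of two in $(s(l)/4,s(l)/2]$, or $\infty$ if $s(l)=\infty$. Put $q(\sigma)=\mathbb P(\sigma(L)=\sigma)$. We have $\mathbb E[\sigma(L)^{-2}]\ge4$, and the values $\sigma>1$ contribute at most $1/4$. Hence

$$\sum_{\sigma\le1}\sigma\big\lfloor q(\sigma)/\sigma^3\big\rfloor\ge4-\tfrac14-2>1.$$

Select values $\sigma_i\le1$, using each $\sigma$ at most $\lfloor q(\sigma)/\sigma^3\rfloor$ times, until their sum first reaches $1$. Take $R_i=\{l:\sigma(l)=\sigma_i\}$. □

**Theorem 2.** *Let $d=2$. For every cycle law $F$ of finite mean, every $\alpha\in(0,1)$, every $n\ge1$ and every estimator, there is a chain in $\mathcal M(F,2)$, having a convex MV-set, such that*

$$\mathbb P_A\Big\{\mathcal E(\widehat\Omega)\ge10^{-5}\min(\alpha,1-\alpha)\,\rho_n\Big\}\ge\frac25.$$

*Proof.* Choose $t\ge n$ such that $\rho:=\rho_t=\min(\rho_n,1/2)$. By (4), $\mathbb P(L>t)\le\rho\le1/2$, and the function

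$$s(l)=\max\big(t\rho^2/l,\ \sqrt\rho\big)$$

satisfies $\mathbb E[s(L)^{-2}]=1$. Take $\sigma_i$ and $R_i$ from Lemma 4, and place $C_i^\pm$ over disjoint intervals of length $\sigma_i/4$. These fit in $[0,1]$, and the system is admissible because $v_i=\beta\sigma_i^3/384$.

Set $\epsilon_i=\rho/(32\sigma_i^2)$. The inequality $s<4\sigma_i$ on $R_i$ gives both $\epsilon_i<1/2$ and $\min R_i\ge t\rho^2/(4\sigma_i)$. Therefore

$$\frac{t\,v_i\epsilon_i^2}{\min R_i}\le\frac{4\beta}{384\cdot1024}<10^{-5},\qquad\Gamma=\frac{\beta\rho}{12288}\sum_i\sigma_i\ge\frac{\beta\rho_n}{24576}.$$

Lemma 3 completes the proof. □

For fixed $\alpha$, $M\ge2$ and $\delta<2/5$, Theorems 1 and 2 show that $\rho_n$ is the minimax rate over $\mathcal M(F,M)$ and that MV-ERM attains it. By (5), this rate is $O(n^{-1/2})$ exactly when $\mathbb E_A[\tau_A^3]<\infty$. The atom in Lemma 3 does not depend on $\omega$, so observing the regeneration times does not help.

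**Remark 3.** *Under the moment assumption $\mathbb E_A[\tau_A^p]<\infty$ of [2], with $2\le p\le3$, the inequality $\min(1,z^2)\le z^{p-1}$ gives $\rho_n=O(n^{-2(p-1)/(3p-1)})$. Tails $t^{-p'}$ with $p'\downarrow p$ show that this exponent cannot be increased. For $p=2$ it equals $2/5$.*

The chain in Theorem 2 depends on $n$. The same threshold governs the asymptotics of a fixed chain.

**Theorem 3.** *Let $d=2$, and let $F$ have a finite mean.*

*(i) If $F$ has a finite third moment, then for every chain in $\mathcal M(F,M)$ and every initial law, $\sqrt n\,\Delta_n$ converges weakly in $\ell^\infty(\mathcal C)$ to a tight Gaussian process.*

*(ii) Otherwise, there is a chain with cycle law $F$ and uniform stationary distribution for which $\sqrt n\,\|\Delta_n\|\to\infty$ in probability.*

*Proof.* Since $\tau_A$ is almost surely finite, we may work under $\mathbb P_A$.

(i) The finite-dimensional distributions converge by the regenerative central limit theorem [13, Theorem 17.2.2]. By (B), $\mathcal C$ is totally bounded for $\lambda(K\triangle K')$. It remains to prove asymptotic equicontinuity.

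By (11), $w_\infty\in L^2$. For any $R>0$ we have $w_k\le R+(w_\infty-R)_+$. The Sudakov–Fernique comparison, Dudley's bound and Lemma 1 give

$$\mathbb E\max_{\mathcal D}W_{w_k}\le C\sqrt R\,(r+2\varepsilon)^{1/4}+C\|(w_\infty-R)_+\|_2^{1/2}.$$

Apply Lemma 2 with $k=\theta n^{1/4}$ and $\varepsilon=\theta n^{-1/2}$, where $0<\theta<1$. Since $\mathbb E[L^2]<\infty$, we have $\sqrt n\,\mathbb P(L>k)\to0$. The upper limit of $\sqrt n$ times the left side in Lemma 2 is thus at most

$$C\Big(\sqrt R\,r^{1/4}+\|(w_\infty-R)_+\|_2^{1/2}+\sqrt\theta+M\theta\Big).$$

Let $\theta\to0$, then $r\to0$, then $R\to\infty$.

(ii) Now $\mathbb E[L^2]=\infty$. For each $j\ge1$, choose a finite $t_j$ with $\Lambda_j:=\mathbb E[L^2;L\le t_j]^{1/2}\ge j^28^j$. Apply Lemma 4 to the function equal to $\Lambda_j/l$ for $l\le t_j$ and to $\infty$ otherwise. This gives numbers $\sigma_{ji}$ and sets

$$R_{ji}\subset\big[\Lambda_j/(4\sigma_{ji}),\,t_j\big].$$

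With $\beta=1/2$, place caps $C_{ji}^\pm$ over disjoint intervals of length $2^{-j}\sigma_{ji}/4$. They fit in $[0,1]$, their areas are $v_{ji}=8^{-j}\sigma_{ji}^3/768$, and the whole system is admissible. Take the associated chain with all $\epsilon_{ji}=0$, whose stationary law is uniform.

Fix $j$. The block sums of the finitely many functions $\mathbb I_{C_{ji}^+}-\mathbb I_{C_{ji}^-}$ are bounded and centered. They are uncorrelated, because a block stays in one region. By the central limit theorem and Anscombe's theorem, the variables $\sqrt n\big(\widehat\mu_n(C_{ji}^+)-\widehat\mu_n(C_{ji}^-)\big)$ converge jointly to independent centered Gaussians. Their variances are at least

$$2v_{ji}\min R_{ji}\ge c\,j^2\sigma_{ji}^2.$$

Remove from the epigraph of $P$ the less visited cap of each pair at level $j$, or else the more visited one. The two resulting convex sets have equal area, so

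$$2\|\Delta_n\|\ge\sum_i\big|\widehat\mu_n(C_{ji}^+)-\widehat\mu_n(C_{ji}^-)\big|.$$

With independent standard Gaussians $g_i$, it follows that for every $z>0$,

$$\limsup_n\mathbb P_A\{\sqrt n\|\Delta_n\|\le z\}\le\mathbb P\Big\{\sum_i\sigma_{ji}|g_i|\le Cz/j\Big\}\le2\,\mathbb P\{|g_1|\le2Cz/j\}.$$

The last step is Markov's inequality: on the middle event, the indices with $|g_i|\le2Cz/j$ carry at least half of $\sum_i\sigma_{ji}\ge1$. Letting $j\to\infty$ finishes the proof. □

We end with higher dimensions, where the i.i.d. rate of uniform convergence over convex sets is $n^{-2/(d+1)}$ up to logarithmic factors [16, 18]. No polynomial moment condition guarantees this rate for chains.

**Theorem 4.** *Let $d\ge3$, $p>1$ and $\mathbb P_A(\tau_A>t)\asymp t^{-p}$. For all large $n$, the conclusions of Theorems 1 and 2 hold with $\rho_n$ replaced by*

$$\rho=n^{-\frac{2(p-1)}{(d+1)(p-1)+2}},$$

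*and with the constants multiplying $\rho$ depending on $d$, $F$, $M$ and $\alpha$.*

*Proof.* Put $k=\rho^{-1/(p-1)}=n\rho^{1+\gamma}$. The tail condition gives $\mathbb P(L>k)\asymp\rho$ and $\mathbb E[L^p;L\le k]\le Ck^p\rho$. By (11), $\|w_k\|_p\le Ck\rho^{1/p}$.

The increment of $W_{w_k}$ between $K$ and $K'$ has variance at most $\|w_k\|_p\,\lambda(K\triangle K')^{1-1/p}$. Since $\gamma\ge1$, Dudley's bound and (B) give

$$\mathbb E\max_{\mathcal K_\rho}W_{w_k}\le C\|w_k\|_p^{1/2}\sum_{j\ge0}2^{-j(1-1/p)/2}(2^{-j}\vee\rho)^{-\gamma/2}\le C\big(k\rho^{1-\gamma}\big)^{1/2}=C\sqrt n\,\rho.$$

Lemma 2, with $\varepsilon=\rho$ and $r=1$, yields $\mathbb E_A\|\Delta_n\|\le C\rho$. The guarantee for (3) follows as in Theorem 1.

For the lower bound, take $\lfloor\rho^{-\gamma}\rfloor$ pairs of caps over disjoint balls of radius $c_0\sqrt\rho$, with $R_i=\{l:l>k\}$ and $\epsilon_i=1/2$. Each cap has volume $c_d\beta c_0^{d+1}k/n$. For a small constant $c_0$, the balls fit in the cube, the system is admissible, and Lemma 3 applies with $t=n$. It gives the claim, since $\Gamma\ge c\rho$. □

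## Conclusion

The dependence of the learning rate on the tail of the cycle length, put forward in [2], is unavoidable for convex sets. In the plane and for bounded stationary densities, equation (4) gives the minimax rate for every cycle law of finite mean, and a finite third moment is exactly what restores the i.i.d. rate. In higher dimensions, every polynomial tail costs a power of $n$. These results concern a fixed confidence level, and we have not optimized the dependence on $\delta$. As in [2], the tolerance requires prior information on the cycle law, and no margin condition is imposed on the density.

## References

[1] I. Banerjee and P. Alquier. Self-normalized Bernstein inequalities for regenerative processes and applications to learning without independence. *arXiv:2610.30119*, 2026.

[2] P. Bertail, G. Ciołek and S. Clémençon. Generalization bounds for minimum volume set estimation based on Markovian data. *ISAIM*, 2018.

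[3] P. Bertail and F. Portier. Rademacher complexity for Markov chains: applications to kernel smoothing and Metropolis–Hastings. *Bernoulli*, 25, 2019.

[4] E. Bolthausen. Weak convergence of an empirical process indexed by the closed convex subsets of $I^2$. *Z. Wahrsch. Verw. Gebiete*, 43, 1978.

[5] E.M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17, 1976.

[6] S. Clémençon, P. Bertail and G. Ciołek. Statistical learning based on Markovian data: maximal deviation inequalities and learning rates. *Annals of Mathematics and Artificial Intelligence*, 88, 2020.

[7] N. Deb and D. Mukherjee. Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. *arXiv:2401.08978*, 2024.

[8] P. Doukhan, P. Massart and E. Rio. Invariance principles for absolutely regular empirical processes. *Annales de l'IHP, Probabilités et Statistiques*, 31, 1995.

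[9] Q. Han and J.A. Wellner. Convergence rates of least squares regression estimators with heavy-tailed errors. *Annals of Statistics*, 47, 2019.

[10] J.A. Hartigan. Estimation of a convex density contour in two dimensions. *Journal of the American Statistical Association*, 82, 1987.

[11] S. Levental. Uniform limit theorems for Harris recurrent Markov chains. *Probability Theory and Related Fields*, 80, 1988.

[12] E. Mammen and A.B. Tsybakov. Asymptotical minimax recovery of sets with smooth boundaries. *Annals of Statistics*, 23, 1995.

[13] S.P. Meyn and R.L. Tweedie. *Markov Chains and Stochastic Stability*. 2nd edition, Cambridge University Press, 2009.

[14] W. Polonik. Minimum volume sets and generalized quantile processes. *Stochastic Processes and their Applications*, 69, 1997.

[15] T.W. Sager. An iterative method for estimating a multivariate mode and isopleth. *Journal of the American Statistical Association*, 74, 1979.

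[16] W.M. Schmidt. Irregularities of distribution IX. *Acta Arithmetica*, 27, 1975.

[17] C. Scott and R. Nowak. Learning minimum volume sets. *Journal of Machine Learning Research*, 7, 2006.

[18] W. Stute. Convergence rates for the isotrope discrepancy. *Annals of Probability*, 5, 1977.

[19] M. Talagrand. *The Generic Chaining*. Springer, 2005.

[20] A.W. van der Vaart and J.A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
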